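\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\HS}{\mathrm{HS}}
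\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Iteration counts for the Helmholtz $h$-BEM: $k^{1/3}$ upper bounds for
analytic nontrapping planar obstacles and lower bounds for balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study GMRES for Galerkin discretisations of the standard combined-field
equation of sound-soft scattering, with a positive coupling parameter comparable
to the wavenumber $k$. Galkowski, M\"uller and Spence showed that, for analytic
obstacles with strictly positive curvature and for large enough wavenumber and
coupling, $O(k^{1/3}\log(2/\eps))$ iterations reduce the residual by a factor
$\eps$. In two dimensions, and under the same hypotheses, we lower this to
$O(k^{1/3}\log^{2/3}(2/\eps)+\log(2/\eps))$. We prove the same bound for every
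analytic nontrapping planar obstacle, convex or not, provided that $hk$ is
sufficiently small and the system is preconditioned by the mass matrix. For
$C^\infty$ boundaries we lose at most a factor $(\log k)^{1/3}$. For plane-wave
data and zero initial guess the nontrapping hypothesis can be dropped as well,
with constants and a threshold for $hk$ that depend on $\eps$. Finally, for
plane-wave scattering by a ball in two or three dimensions, on sufficiently fine
meshes, the mass-preconditioned iteration started from zero needs at least
$ck^{1/3}\log^{2/3}(1/\eps)$ steps when $\re^{-ck}\le\eps\le\eps_0$. The bound
for analytic nontrapping planar obstacles is thus attained, in both $k$ and
$\eps$, by the disc.

\medskip
\noindent\textbf{Keywords:} Helmholtz equation, combined-field integral equation,
GMRES, superlinear convergence, singular values, resolvent estimates

\medskip
\noindent\textbf{AMS Subject Classifications:} 35J05, 65F10, 65N38, 65R20
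\end{abstract}

\section{Introduction}

Sound-soft scattering for the Helmholtz equation $\Delta u+k^2u=0$ outside a
bounded obstacle $\Omega\subset\R^d$ is commonly reduced to the combined-field
equation
\begin{equation}\label{eq:bie}
Av=f,\qquad A=A'_{k,\eta}:=\tfrac12 I+D'-\ri\eta S,
\end{equation}
on $\Gamma:=\partial\Omega$. Here $S$ and $D'$ are the single-layer and adjoint
double-layer operators, and $\eta>0$ is comparable to $k$. The $h$-version of the
boundary element method (BEM) turns \eqref{eq:bie} into a dense, generally
non-normal, linear system. For smooth nontrapping obstacles and $\eta=k$, the
Galerkin solution is known to be quasi-optimal as soon as $hk$ is small
\cite{GS}. Much less is known about the cost of finding it with GMRES.

The basic result is due to Galkowski, M\"uller and Spence
\cite[Theorem 1.16]{GMS}. If $\Omega$ is convex, $\Gamma$ is analytic with
strictly positive curvature, and $k$ and $\eta/k$ are large enough, then
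\begin{equation}\label{eq:old}
m\ge Ck^{1/3}\log(12/\eps)
\end{equation}
iterations reduce the residual by a factor $\eps$. This leaves two questions.
\begin{enumerate}
\item[Q1.] Does the exponent $1/3$ depend on convexity, and can the dependence on
$\eps$ be improved?
\item[Q2.] How many iterations are necessary?
\end{enumerate}

\paragraph{The results on Q1 and their context.}
In \cite{GMS} the factor $k^{1/3}$ is the ratio of $\|A\|$ to the coercivity
constant of $A$; it enters through the field-of-values estimate of \cite{BGT}.
That argument cannot give the exponent $1/3$ for a smooth non-convex planar
obstacle, even one for which $A$ is coercive. Indeed, $\|A\|$ grows at least like
$k^{2/5}$ if the curvature vanishes somewhere, and like $k^{1/2}$ if $\Gamma$
contains a segment (see \cite[\S4]{CGLL}). The later paper \cite{MGSS} bounds the
iteration count for trapping obstacles, but under assumptions on the eigenvalues
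that are inferred from computations.

We show that in two dimensions the count is governed by the distribution of the
singular values of $A$ rather than by the largest one. For analytic $\Gamma$ we
prove that
\begin{equation}\label{eq:new}
m\ge C\big(k^{1/3}\log^{2/3}(2/\eps)+\log(2/\eps)\big)
\end{equation}
iterations suffice in two settings (Theorem \ref{thm:main}). The first is that of
\cite{GMS} with $d=2$. The second is that of an arbitrary nontrapping planar
obstacle, with $hk$ small and mass-matrix preconditioning. In the second setting,
if the data come from a plane wave, the initial guess is zero and $\eps$ is
fixed, then the growth $k^{1/3}$ persists under trapping (Theorem
\ref{thm:trap}). Both theorems hold for $C^\infty$ curves with a loss of at most
$(\log k)^{1/3}$. We obtain no new upper bound in three dimensions.

\paragraph{The result on Q2 and its context.}
The evidence in \cite{GMS} that the exponent $1/3$ is optimal is numerical: the
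measured exponents are $0.29$ for a sphere and $0.28$ for an ellipsoid. We know of
no earlier proof of a matching lower bound. Theorem \ref{thm:lower} provides one
for plane-wave scattering by a disc or a three-dimensional ball, on sufficiently
fine meshes. For the disc it agrees with \eqref{eq:new} up to a constant, for
tolerances ranging from a small constant down to $\re^{-ck}$.

\subsection{Formulation of the problem}

\paragraph{Geometry.}
Throughout, $\Omega$ is a bounded open set with $C^\infty$ boundary $\Gamma$ and
connected exterior $\Omega_+:=\R^d\setminus\overline\Omega$. Except in Theorem
\ref{thm:lower} and \S\ref{sec:lower}, we take $d=2$. The unit normal $\bn$ points
into $\Omega_+$, and the superscripts $-$ and $+$ indicate traces from $\Omega$
and $\Omega_+$. We call $\Omega$ \emph{nontrapping} if, for each ball containing
$\overline\Omega$, the generalised billiard trajectories in $\Omega_+$ that start
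in the ball leave it in uniformly bounded time. For $d=2$ we write $s$ for
arclength and $\kappa$ for curvature, and set
\begin{equation}\label{eq:Lambda}
\Lambda(k):=\frac1{|\Gamma|}\int_\Gamma
\log\big(\re+\min\{k,|\kappa|^{-1}\}\big)\rd s .
\end{equation}
Then $1\le\Lambda(k)\le\log(\re+k)$, and $\Lambda$ is bounded whenever
$\log|\kappa|$ is integrable. In particular, \emph{$\Lambda$ is bounded if
$\Gamma$ is analytic}, since $\kappa$ then has finitely many zeros, each of finite
order.

\paragraph{The integral equation.}
Let $\Phi$ be the outgoing fundamental solution of $-\Delta-k^2$; for $d=2$,
$\Phi(x,y)=\frac\ri4H_0^{(1)}(k|x-y|)$. The potential
$\cS\phi(x):=\int_\Gamma\Phi(x,y)\phi(y)\rd s(y)$ has the traces
\begin{equation}\label{eq:jump}
(\cS\phi)^\pm=S\phi,\qquad \partial_n^\pm\cS\phi=\big(D'\mp\tfrac12I\big)\phi .
\end{equation}
We write $A=\frac12I+L$, with $L:=D'-\ri\eta S$. The operator $L$ gains one
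derivative in the Sobolev scale on $\Gamma$, and $A$ is invertible on
$L^2(\Gamma)$. For an incident wave $u^I(x)=\exp(\ri kx\cdot\mathbf a)$ with
$|\mathbf a|=1$, the normal derivative of the total field solves \eqref{eq:bie}
with
\begin{equation}\label{eq:f}
f:=\partial_nu^I-\ri\eta u^I .
\end{equation}
See \cite[\S2]{CGLS} for background on these operators.

We always assume that $k\ge2$ and $\eta_-k\le\eta\le\eta_+k$, for fixed
$\eta_\pm>0$. Unless stated otherwise, the constants $c,C$ and those implicit in
$\lesssim$, $\sim$ and $O(\cdot)$ depend only on $\Omega$, $\eta_\pm$ and the
constants in Assumption \ref{ass} below. We write $(\cdot,\cdot)$ and $\|\cdot\|$
for the inner product and norm of $L^2(\Gamma)$, and $\|\cdot\|_2$ for the
Euclidean norm. For operators, $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_\tr$
are the operator, Hilbert--Schmidt and trace norms. Note that
$\|f\|_{H^1(\Gamma)}\lesssim k^2$, and that $\|f\|\sim k$ because
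$\int_\Gamma\bn\rd s=0$.

\paragraph{The Galerkin method and GMRES.}
Let $\cV_h\subset L^2(\Gamma)$ be a finite-dimensional space with basis
$(\phi_j)$. Let $P_h$ be the orthogonal projection onto $\cV_h$, and let
$A_h:=P_hA|_{\cV_h}$. We use the following properties, which are those of
\cite[Assumption 1.8]{GMS}. They hold for the usual piecewise-polynomial spaces
and bases on quasi-uniform, shape-regular meshes of width $h$.

\begin{assumption}\label{ass}
(a) $\|(I-P_h)w\|\lesssim h\|w\|_{H^1(\Gamma)}$ for all $w\in H^1(\Gamma)$.

(b) $\|\sum_jw_j\phi_j\|^2\sim h^{d-1}\|\mathbf w\|_2^2$ for all coefficient
vectors $\mathbf w$.
\end{assumption}

Put $\bA_{ij}:=(A\phi_j,\phi_i)$, $\bM_{ij}:=(\phi_j,\phi_i)$ and
$\bff_i:=(f,\phi_i)$. We consider the Galerkin system
\begin{equation}\label{eq:U}
\bA\mathbf v=\bff
\end{equation}
and its mass-preconditioned form
\begin{equation}\label{eq:M}
\bA\bM^{-1}\mathbf y=\bff,\qquad\mathbf v=\bM^{-1}\mathbf y .
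\end{equation}
The two coincide for an orthonormal basis, such as normalised piecewise constants.
If $\mathbf T$ is the system matrix, the GMRES residuals
$\br_m=\bff-\bA\mathbf v_m$ satisfy
\begin{equation}\label{eq:gmres}
\|\br_m\|_2=\min\big\{\|p(\mathbf T)\br_0\|_2:\ p\text{ a polynomial},\
\deg p\le m,\ p(0)=1\big\}.
\end{equation}

\subsection{Statement of the main results and discussion}

\subsubsection{Results concerning Q1}

\begin{theorem}[Upper bound for arbitrary data]\label{thm:main}
Let $d=2$, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For some $\alpha>0$ we have $|(A\phi,\phi)|\ge\alpha\|\phi\|^2$ for all
$\phi\in L^2(\Gamma)$, Assumption \ref{ass}(b) holds, and GMRES is applied to
\eqref{eq:U}.
\item[(b)] $\Omega$ is nontrapping, Assumption \ref{ass} holds, $hk\le c$ for a
sufficiently small constant $c$, and GMRES is applied to \eqref{eq:M}.
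\end{enumerate}
Then there is a constant $C$, which in case (a) depends also on $\alpha$, with the
following property. If $0<\eps<1$ and
\begin{equation}\label{eq:main}
m\ge C\Big(\big(k\Lambda(k)\big)^{1/3}\log^{2/3}(2/\eps)+\log(2/\eps)\Big),
\end{equation}
then $\|\br_m\|_2\le\eps\|\br_0\|_2$, for every right-hand side and every initial
guess. For analytic $\Gamma$, \eqref{eq:main} reduces to \eqref{eq:new}.
\end{theorem}

By Theorem \ref{thm:coer} below, case (a) contains the two-dimensional case of
\cite[Theorem 1.16]{GMS}, with $\alpha=1/4$ and no condition on $hk$. For
$m\le k$ it replaces the decay $\exp(-cm/k^{1/3})$ of the residual by the
superlinear decay $\exp(-c(m/k^{1/3})^{3/2})$.

\begin{theorem}[Upper bound for plane waves, with trapping allowed]
\label{thm:trap}
Let $d=2$, let $\Omega$ be any smooth obstacle as above, and let Assumption
\ref{ass} hold. Apply GMRES to \eqref{eq:M}, with the data \eqref{eq:f} and zero
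initial guess. For each $0<\eps<1$ there are $c_\eps,C_\eps>0$, independent of
$k$, $h$ and $\mathbf a$, such that
\[
hk\le c_\eps\quad\text{and}\quad m\ge C_\eps\big(k\Lambda(k)\big)^{1/3}
\qquad\text{imply}\qquad\|\br_m\|_2\le\eps\|\br_0\|_2 .
\]
\end{theorem}

This theorem is about the residual; under trapping, a small residual need not mean
a small error. Also, $C_\eps$ may be very large, so the theorem is compatible with
the faster growth that \cite{MGSS} observes for cavities over a finite range of
$k$.

\begin{remark}[The ideas behind Theorems \ref{thm:main} and \ref{thm:trap}]
We show that $A$ has only $O(k\Lambda/R^2)$ singular values above $R$. We spend
two iterations on each eigenvalue larger than about $R$, and
$O(R\log(2/\eps))$ iterations on the remaining spectrum. Balancing the two costs
gives \eqref{eq:main}. A perturbation determinant controls the non-normality of
the large eigenvalues. In place of coercivity we prove that the resolvent of $A_h$
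is bounded on the negative real axis and in a parabolic region around it. This
turns out to be as useful for polynomial approximation as a bound in a half-plane.
Trapping affects these resolvent bounds only near the origin.
\end{remark}

\begin{remark}[Comparison to previous results and techniques]
Removing outlying eigenvalues one by one is a classical device \cite{AL,CIKM}, and
\cite{MGSS} applies it to the \emph{small} eigenvalues caused by trapping.
Spielman and Woo \cite{SW} used a balance like ours to bound conjugate-gradient
iterations by the cube root of a trace. Function-theoretic methods for Krylov
iterations are developed in \cite{Ne}; see also \cite{Bl} on compact
perturbations. For a Calder\'on-preconditioned operator on convex curves,
\cite{GHMA} gives an asymptotic argument that the glancing part has dimension of
order $k^{1/3}$, with direct solvers in view.

Our resolvent estimates use the Morawetz multiplier on both sides of $\Gamma$, as
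in \cite{SCGS,MS}. The use of Rellich identities to invert real shifts of a
double-layer operator goes back to \cite{EFV}. The combination of a Rellich
identity with a bound on tangential frequencies above $k$ comes from \cite{CHT}.
\end{remark}

\subsubsection{Result concerning Q2}

\begin{theorem}[Lower bound for balls]\label{thm:lower}
Let $\Omega$ be the unit ball in $\R^d$, $d=2$ or $3$, and let Assumption
\ref{ass} hold. Apply GMRES to \eqref{eq:M}, with the data \eqref{eq:f} and zero
initial guess. There are constants $c,\eps_0>0$, and a threshold
$h_0=h_0(k,\eta,\mathbf a)>0$, such that if $h\le h_0$ and
$\re^{-ck}\le\eps\le\eps_0$, then
\[
\|\br_m\|_2>\eps\|\br_0\|_2\qquad\text{for all }
m\le ck^{1/3}\log^{2/3}(1/\eps).
\]
\end{theorem}

\begin{remark}[How sharp are the upper bounds?]
For the disc, under the hypotheses of Theorem \ref{thm:lower}, the iteration count
lies between two constant multiples of $k^{1/3}\log^{2/3}(1/\eps)$. When $\bM$ is
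a multiple of the identity, the theorem applies to \eqref{eq:U} as well. Hence the
exponent $1/3$ in \eqref{eq:old} is optimal for both $d=2$ and $d=3$. We do not
quantify $h_0$, and we do not know whether the factor $\Lambda$ is needed for
general $C^\infty$ curves.
\end{remark}

\paragraph{Outline of the paper.}
Section \ref{sec:recap} lists the published estimates that we use. The upper
bounds are proved in \S\ref{sec:upper} and the lower bound in \S\ref{sec:lower}.

\section{Recap of known estimates}\label{sec:recap}

We state these results for $d=2$.

\begin{theorem}[Coercivity; \cite{SKS}, see {\cite[Theorem 4.1]{GMS}}]
\label{thm:coer}
If $\Omega$ is convex and $\Gamma$ is analytic with strictly positive curvature,
then there are $k_0,\eta_0>0$ such that $|(A\phi,\phi)|\ge\frac14\|\phi\|^2$ for
all $\phi\in L^2(\Gamma)$, $k\ge k_0$ and $\eta\ge\eta_0k$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.13]{BSW}}]\label{thm:inv}
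If $\Omega$ is nontrapping, then $\|A^{-1}\|\lesssim1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 5.1]{GS}}]\label{thm:hf}
Fix $\chi\in C_c^\infty(\R)$ equal to $1$ near $[-1,1]$, and let
$\Pi:=\chi(-k^{-2}\partial_s^2)$. Then
\[
\|(I-\Pi)D'\|_{L^2(\Gamma)\to H^1(\Gamma)}\lesssim k,\qquad
\|(I-\Pi)S\|_{L^2(\Gamma)\to H^1(\Gamma)}\lesssim1 .
\]
\end{theorem}

Fix a disc $B=\{|x|<\varrho\}$ containing $\overline\Omega$, and define
Morawetz's vector field
\[
\mathbf Q(v):=2\Re\Big(\overline{\big(x\cdot\nabla v-\ri k\varrho v+\tfrac12v\big)}
\,\nabla v\Big)+\big(k^2|v|^2-|\nabla v|^2\big)x .
\]
Wherever $\Delta v+k^2v=0$, differentiation gives
$\nabla\cdot\mathbf Q(v)=|\nabla v|^2+k^2|v|^2$.

\begin{lemma}[{\cite[Lemma 2.1]{CM}}; see also {\cite[\S4]{MS}}]\label{lem:flux}
If $v$ solves the Helmholtz equation in $\Omega_+$ and satisfies the Sommerfeld
radiation condition, then $\int_{\partial B}\mathbf Q(v)\cdot x\rd s\le0$.
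\end{lemma}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:trap} (the results
concerning Q1)}\label{sec:upper}

\subsection{Reduction to three propositions}

\begin{definition}
For $K\ge1$ let $\cP_K:=\{z\in\Com:\Re z\le-K(1+|\Im z|)^{1/2}\}$. An operator $T$
satisfies \emph{condition $(\mathrm R_K)$} if
\[
\|(T-z)^{-1}\|\le K\qquad\text{for all }z\in(-\infty,0]\cup\cP_K .
\]
Here and below, a bound on an inverse includes the assertion that it exists.
\end{definition}

\begin{proposition}[Splitting of $A$]\label{prop:split}
For each $1\le R\le k$ we can write $A=A_0+A_1$ with
\begin{equation}\label{eq:split}
\|A_0\|\lesssim R,\qquad\|A_1\|_\tr\lesssim k\Lambda/R,
\end{equation}
where $\Lambda=\Lambda(k)$.
\end{proposition}

\begin{proposition}[Resolvent bounds for $A_h$]\label{prop:res}
Under Assumption \ref{ass}(a) there are $c>0$ and $K_0\ge1$ for which the
following hold.
\begin{enumerate}
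\item[(a)] If $hk\le c$, then $\|(A_h-z)^{-1}\|\lesssim1$ for $z\in\cP_{K_0}$.
\item[(b)] If $\Omega$ is nontrapping and $hk\le c$, then
$\|(A_h+t)^{-1}\|\lesssim1$ for $0\le t\le K_0$.
\item[(c)] If $0<t\le K_0$ and $hk\le ct$, then $\|(A_h+t)^{-1}\|\lesssim1/t$. If
also $t\le1$, then $\|t(A_h+t)^{-1}P_hf\|\lesssim t^{1/3}\|f\|$ for the data
\eqref{eq:f}.
\end{enumerate}
\end{proposition}

\begin{proposition}[Construction of a residual polynomial]\label{prop:poly}
Let $T$ be an operator on a finite-dimensional Hilbert space that satisfies
$(\mathrm R_K)$. Suppose that $T=T_0+T_1$ with $\|T_0\|\le R$ and
$\|T_1\|_\tr\le\ell R^2$, where $R$ and $\ell$ are positive integers. Then there
is a polynomial $p$ with
\[
p(0)=1,\qquad\deg p\le C_K\ell R,\qquad\|p(T)\|\le C_K\re^{-\ell},
\]
where $C_K$ depends only on $K$.
\end{proposition}

\begin{corollary}\label{cor:poly}
Let $1\le\Lambda\le k$. Let $T$ act on a finite-dimensional Hilbert space, satisfy
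$(\mathrm R_K)$, and have splittings as in \eqref{eq:split} for all $1\le R\le k$.
For $0<\eps<1$ there is a polynomial $p$ with $p(0)=1$, $\|p(T)\|\le\eps$ and
\[
\deg p\le C\big((k\Lambda)^{1/3}\log^{2/3}(2/\eps)+\log(2/\eps)\big).
\]
The constant $C$ depends only on $K$ and the constants in \eqref{eq:split}.
\end{corollary}

\begin{proof}
Let $\ell$ be the least positive integer with $C_K\re^{-\ell}\le\eps$, and let
$R_0:=\max\{1,(k\Lambda/\ell)^{1/3}\}$. Then $1\le R_0\le k$ and
$k\Lambda/R_0\le\ell R_0^2$. The splitting at level $R_0$ therefore meets the
hypotheses of Proposition \ref{prop:poly} with an integer $R\sim R_0$. Finally,
$\ell R_0\le(k\Lambda)^{1/3}\ell^{2/3}+\ell$.
\end{proof}

Define $\iota\mathbf w:=\sum_jw_j\phi_j\in\cV_h$. Then
\begin{equation}\label{eq:iota}
\bA=\iota^*A_h\iota,\qquad\bM=\iota^*\iota,\qquad\bff=\iota^*P_hf,\qquad
p(\bA\bM^{-1})=\iota^*p(A_h)(\iota^*)^{-1}
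\end{equation}
for every polynomial $p$. By Assumption \ref{ass}(b), all singular values of
$\iota$ are $\sim h^{(d-1)/2}$.

\begin{proof}[Proof of Theorem \ref{thm:main} using Propositions
\ref{prop:split}--\ref{prop:poly}]
Both $A_h$ and $h^{-1}\bA$ inherit the splittings \eqref{eq:split} from $A$.

In case (a), the numerical range of $h^{-1}\bA$ is convex and lies at distance
$\gtrsim\alpha$ from the origin. For a suitable $\theta\in\R$, the numerical range
of $T:=\re^{\ri\theta}h^{-1}\bA$ thus lies in $\{\Re z\ge c\alpha\}$. Then
$\|(T-z)^{-1}\|\le1/(c\alpha)$ for $\Re z\le0$. So Corollary \ref{cor:poly}
applies to $T$, and the result follows from \eqref{eq:gmres}.

In case (b), Proposition \ref{prop:res}(a),(b) shows that $A_h$ satisfies
$(\mathrm R_K)$ with $K\lesssim1$. Apply Corollary \ref{cor:poly} to $A_h$, with
$\eps/(\|\iota\|\|\iota^{-1}\|)$ in place of $\eps$, and use \eqref{eq:iota} and
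\eqref{eq:gmres}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap} using Propositions
\ref{prop:split}--\ref{prop:poly}]
Let $0<t\le1$ and $hk\le ct$. By Proposition \ref{prop:res}(a),(c), the operator
$(A_h+t)\oplus t$ on $\cV_h\oplus\Com$ satisfies $(\mathrm R_K)$ with $K\sim1/t$.
It also has the splittings \eqref{eq:split}. Corollary \ref{cor:poly} gives a
polynomial $q$ of degree at most $C_t(k\Lambda)^{1/3}$ with $q(0)=1$,
$\|q(A_h+t)\|\le\frac12$ and $|q(t)|\le\frac12$. Then
\[
p(z):=\frac{1-q(z+t)}{1-q(t)}\,\frac{t}{z+t}
\]
is a polynomial of smaller degree, with $p(0)=1$. By Proposition
\ref{prop:res}(c),
\[
\|p(A_h)P_hf\|\le3\|t(A_h+t)^{-1}P_hf\|\lesssim t^{1/3}\|f\|
\lesssim t^{1/3}\|P_hf\|.
\]
The last step holds for small $c$ because $\|(I-P_h)f\|\lesssim hk\|f\|$. By
\eqref{eq:iota}, it suffices to take for $t$ a small multiple of $\eps^3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:split}}\label{sec:split}

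Any operator $X$ with $\|X\|_\HS^2\lesssim k\Lambda$ has a splitting
\eqref{eq:split}. Indeed, its singular values above $R$ have sum at most
$\|X\|_\HS^2/R$, so we may cut its singular value decomposition at $R$.

We use the standard bounds
\[
\big|\partial_\tau^j\big(\re^{-\ri\tau}H_0^{(1)}(\tau)\big)\big|
\le C_j\tau^{-1/2-j},\qquad
|H_1^{(1)}(\tau)|\lesssim\tau^{-1}+\tau^{-1/2}\qquad(\tau>0).
\]
By the first of these and the Schur test, $\|S\|\lesssim k^{-1/2}$. Since
$|(x-y)\cdot\bn(x)|\lesssim|x-y|^2$ on $\Gamma$, the kernel of $D'$ is
$O(k^{1/2})$. Hence $\|D'\|_\HS^2\lesssim k$, and it only remains to split $kS$.

Choose $0\le\beta\in C_c^\infty((\frac12,2))$ with
$\sum_{j\in\mathbb Z}\beta(2^j\sigma)=1$ for $\sigma>0$, and fix a small
$\delta_0>0$. For dyadic $\delta\le\delta_0$, let $T_\delta^\pm$ have kernel
$k\Phi(x(s),x(s'))\beta(\pm(s-s')/\delta)$ when $s$ and $s'$ belong to the same
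component of $\Gamma$, and zero kernel otherwise. The kernel of
$kS-\sum_{\pm,\delta}T_\delta^\pm$ is supported where $|x-y|\gtrsim1$. It is
therefore $O(k^{1/2})$, and this remainder has a splitting. Reversing the
orientation exchanges $T_\delta^+$ and $T_\delta^-$, so we treat only
$T_\delta:=T_\delta^+$.

The kernel of $T_\delta$ is $\re^{\ri kr(s,s')}a_\delta(s,s')$, where
$r:=|x(s)-x(s')|$. The amplitude is supported where
$\sigma:=s-s'\in[\delta/2,2\delta]$, and
$|\partial^\gamma a_\delta|\le C_\gamma(k/\delta)^{1/2}\delta^{-|\gamma|}$. By
Taylor's formula, $r=\sigma-\sigma^3q(s,s')$, with $q$ smooth and
$q(s,s)=\kappa(s)^2/24$. For $\sigma\in[\delta/2,2\delta]$ this gives
\begin{equation}\label{eq:phase}
\partial_sr=1+O(\delta^2),\qquad
\partial_s\partial_{s'}r=\tfrac14\kappa(s)^2\sigma+O(\delta^2),\qquad
\partial_s\partial_{s'}^jr=O(1)\quad(j=2,3).
\end{equation}
We divide the values of $\delta$ into three ranges, some of which may be empty.

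\smallskip
\emph{Range 1: $\delta\le R^2/k$.} The Schur test gives
$\|T_\delta\|\lesssim(k\delta)^{1/2}$, and these bounds sum to $O(R)$.

\smallskip
\emph{Range 2: $R^2/k<\delta<1/R$.} Let $\omega:=\delta^{-1}+k\delta^2$ and
$W:=I+\omega^{-1}(\partial_s-\ri k)$. Expansion in Fourier series on each
component gives $\|W^{-1}\|_\HS^2\lesssim\omega$. By \eqref{eq:phase} the kernel
of $WT_\delta$ is $O((k/\delta)^{1/2})$, so $\|WT_\delta\|_\HS^2\lesssim k$. Hence
\[
\|T_\delta\|_\tr\le\|W^{-1}\|_\HS\|WT_\delta\|_\HS
\lesssim(k/\delta)^{1/2}+k\delta,
\]
and these bounds sum to $O(k/R)$.

\smallskip
\emph{Range 3: the remaining $\delta$, all of which satisfy $\delta\ge1/R$.} Set
\[
\mu:=\max\{\delta,(R\delta)^{-1}\}^{1/4}\le1,\qquad
E_\delta:=\{s:|\kappa(s)|\ge\mu\}.
\]
We estimate $1_{E_\delta}T_\delta$ by the usual $TT^*$ argument. For
$s_1,s_2\in E_\delta$, the kernel of $T_\delta T_\delta^*$ is
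\[
\int\re^{\ri k\varphi(s')}a_\delta(s_1,s')\overline{a_\delta(s_2,s')}\rd s',
\qquad\varphi(s'):=r(s_1,s')-r(s_2,s').
\]
On the support of the integrand, every $s$ between $s_1$ and $s_2$ satisfies
$s-s'\in[\delta/2,2\delta]$ and $\kappa(s)^2\ge\mu^2-C\delta$. Moreover,
$\delta\le\delta_0^{1/2}\mu^2$. So, if $\delta_0$ is small, \eqref{eq:phase} gives
\[
|\varphi'|\gtrsim\mu^2\delta|s_1-s_2|,\qquad
|\varphi''|+|\varphi'''|\lesssim|s_1-s_2| .
\]
The trivial estimate and two integrations by parts bound the kernel by
$Ck(1+k\mu^4\delta^2|s_1-s_2|)^{-2}$. By the Schur test,
\[
\|1_{E_\delta}T_\delta\|\lesssim\mu^{-2}\delta^{-1}\le R\,(R\delta)^{-1/2},
\]
and these bounds sum to $O(R)$.

The supports of the kernels of $1_{\Gamma\setminus E_\delta}T_\delta$ have bounded
overlap. Summing over Range 3, we obtain
\[
\Big\|\sum_\delta1_{\Gamma\setminus E_\delta}T_\delta\Big\|_\HS^2
\lesssim k\sum_\delta|\Gamma\setminus E_\delta|
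=k\int_\Gamma\#\{\delta:s\notin E_\delta\}\rd s .
\]
If $s\notin E_\delta$, then $\delta>\kappa(s)^4$ or $R\delta<\kappa(s)^{-4}$. The
number of dyadic $\delta\in[1/R,1]$ with either property is
$O(\log(\re+\min\{R,|\kappa(s)|^{-1}\}))$. Since $R\le k$, the last display is
$O(k\Lambda)$. So this final piece also has a splitting. \qed

\begin{remark}[The star-combined operator]
The star-combined operator of \cite{SCGS} is coercive, uniformly in $k$, on every
Lipschitz obstacle that is star-shaped with respect to a ball. For $d=2$, subtract
from it the corresponding Laplace singular integral operator, which is bounded on
$L^2(\Gamma)$. With $r=|x-y|$, the remaining kernel is $O(k(1+|\log kr|))$ for
$kr\le1$ and $O((k/r)^{1/2})$ for $kr\ge1$. Its squared Hilbert--Schmidt norm is
thus $O(k\log k)$. The proof of Theorem \ref{thm:main}(a) then gives
\eqref{eq:main} for this operator, with $\log(\re+k)$ in place of $\Lambda(k)$.
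This lowers the growth $k^{1/2}$ of \cite[Remark 4.5]{GMS} to $(k\log k)^{1/3}$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:res}}

We deduce the proposition from two facts about the continuous operator. Neither
requires a nontrapping hypothesis.

\begin{lemma}\label{lem:sub}
For all $\phi\in L^2(\Gamma)$,
$\|D'\phi\|^2\lesssim\|\phi\|\big(\|\phi\|+\|L\phi\|\big)$.
\end{lemma}

\begin{lemma}\label{lem:axis}
For $t>0$ we have $\|(A+t)^{-1}\|\lesssim1+1/t$. For $0<t\le1$ and the data
\eqref{eq:f} we have $\|t(A+t)^{-1}f\|\lesssim t^{1/3}\|f\|$.
\end{lemma}

We also need a standard positivity property. The kernel of $(S-S^*)/2\ri$ is
$\frac14J_0(k|x-y|)$, so Graf's addition theorem gives
\begin{equation}\label{eq:ImS}
\Im(S\phi,\phi)=\frac14\sum_{j\in\mathbb Z}|b_j|^2\ge0,\qquad
b_j:=\int_\Gamma\phi(y)J_j(k|y|)\re^{-\ri j\arg y}\rd s(y).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:res} using Lemmas \ref{lem:sub} and
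\ref{lem:axis}]
Since $\|\Pi\|_{L^2\to H^1}\lesssim k$, Theorem \ref{thm:hf} and Assumption
\ref{ass}(a) give
\begin{equation}\label{eq:cons}
\|(I-P_h)L\phi\|\lesssim h\|L\phi\|_{H^1(\Gamma)}
\lesssim hk\big(\|L\phi\|+\|\phi\|\big).
\end{equation}
Let $\phi\in\cV_h$ and $g:=(A_h-z)\phi$. As $\cV_h$ is finite-dimensional, it is
enough to bound $\phi$ in terms of $g$. We have $P_hL\phi=g+(z-\frac12)\phi$. For
small $hk$, \eqref{eq:cons} therefore yields
\begin{equation}\label{eq:Lphi}
\|L\phi\|\lesssim\|g\|+(1+|z|)\|\phi\|.
\end{equation}

(a) Let $z\in\cP_{K_0}$. Take the real part of $(g,\phi)$ and use
\eqref{eq:ImS}, Lemma \ref{lem:sub} and \eqref{eq:Lphi}. This gives
\[
|\Re z|\,\|\phi\|\le\|g\|+\|D'\phi\|\lesssim\|g\|+(1+|z|)^{1/2}\|\phi\| .
\]
On $\cP_{K_0}$ we have $(1+|z|)^{1/2}\le2K_0^{-1/2}|\Re z|$. So the last term can
be absorbed once $K_0$ is large. Fix such a $K_0$.

(b) Let $z=-t$ with $0\le t\le K_0$. By \eqref{eq:cons} and \eqref{eq:Lphi},
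\begin{equation}\label{eq:e}
(A+t)\phi=g+e,\qquad e:=(I-P_h)L\phi,\qquad
\|e\|\lesssim hk\big(\|g\|+\|\phi\|\big).
\end{equation}
For nontrapping $\Omega$ we have $\|(A+t)^{-1}\|\lesssim1$. For small $t$ this
follows from Theorem \ref{thm:inv} and a Neumann series, and for the other $t$
from Lemma \ref{lem:axis}. Hence $\|\phi\|\lesssim\|g\|$ when $hk$ is small.

(c) For any $\Omega$, Lemma \ref{lem:axis} and \eqref{eq:e} give
$t\|\phi\|\lesssim\|g\|+hk\|\phi\|$. If $t\le1$ and $g=P_hf=f-(I-P_h)f$, they give
$t\|\phi\|\lesssim(t^{1/3}+hk)\|f\|+hk\|\phi\|$. In both cases the last term is
absorbed when $hk\le ct$.
\end{proof}

To prove the two lemmas, call $v$ \emph{admissible} if its restrictions to
$\Omega$ and $\Omega_+$ are smooth up to $\Gamma$ and solve the Helmholtz
equation, and $v$ satisfies the radiation condition. For such $v$ let
\[
\cC^\pm:=(kv^\pm,\partial_sv^\pm,\partial_n^\pm v),\qquad
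[\partial_nv]:=\partial_n^-v-\partial_n^+v,\qquad
E:=\int_{B\setminus\Gamma}\big(|\nabla v|^2+k^2|v|^2\big)\rd x .
\]

\begin{lemma}\label{lem:three}
Let $v$ be admissible, $w:=v^++v^-$, $\sigma>0$ and $0\le\theta\le1$. Then
\begin{align}
E&\lesssim\|\cC^+-\cC^-\|\big(\|\cC^+\|+\|\cC^-\|\big),\label{eq:mor}\\
\|\partial_n^\pm v\|^2&\le\|\partial_sv^\pm\|^2-k^2\|v^\pm\|^2+CE,
\label{eq:rel}\\
\|\partial_sw\|^2-k^2\|w\|^2&\le\sigma^2\|w\|^2+2\|[\partial_nv]\|^2
+C(\sigma^{-1}+k^2\sigma^{-3})E,\label{eq:mass}\\
\|\partial_n^\pm v\|&\lesssim k\|v^+\|+k\|v^-\|+\|[\partial_nv]\|
+\|\partial_s(v^+-\theta v^-)\|.\label{eq:trans}
\end{align}
\end{lemma}

\begin{proof}
\emph{Proof of \eqref{eq:mor}.} The divergence theorem and Lemma \ref{lem:flux}
give $E\le\int_\Gamma(\mathbf Q(v)^--\mathbf Q(v)^+)\cdot\bn\rd s$. The quantities
$\mathbf Q(v)^\pm\cdot\bn$ are the values at $\cC^\pm$ of a single Hermitian form,
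whose coefficients are bounded uniformly in $k$.

\emph{Proof of \eqref{eq:rel}.} Take a real vector field $Z\in C_c^\infty(B)$
equal to $\bn$ on $\Gamma$. The Rellich field
$2\Re((Z\cdot\nabla\bar v)\nabla v)+(k^2|v|^2-|\nabla v|^2)Z$ has divergence
$O(|\nabla v|^2+k^2|v|^2)$. Its normal component on $\Gamma$ is
$|\partial_nv|^2+k^2|v|^2-|\partial_sv|^2$. Now integrate over $\Omega$ or
$\Omega_+$.

\emph{Proof of \eqref{eq:mass}.} Use the coordinates $x(s)+\tau\bn(s)$ in a collar
of $\Gamma$ that is compactly contained in $B$. Let $\chi(\tau)$ be a smooth
cutoff, supported in the collar and equal to $1$ near $\tau=0$. For $\tau\ne0$ the
Helmholtz equation gives
\[
F:=-(\partial_\tau^2+\partial_s^2+k^2)(\chi v),\qquad
|F|\lesssim|\tau||\nabla^2v|+|\nabla v|+|v| .
\]
Let $\omega:=\chi_1\min\{|\tau|,1/k\}$, where $\chi_1$ is a cutoff in the collar
equal to $1$ on the support of $\chi$. Test the Helmholtz equation for each
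Cartesian derivative $\partial_jv$ against $\omega^2\partial_j\bar v$. Since
$\omega$ vanishes on $\Gamma$, we obtain
\[
\int\omega^2|\nabla^2v|^2\lesssim
\int\big(|\nabla\omega|^2+k^2\omega^2\big)|\nabla v|^2\lesssim E .
\]
Therefore $\iint|F|^2(1+k|\tau|)^{-2}\rd s\rd\tau\lesssim E$.

Expand in Fourier series in $s$ on each component of $\Gamma$, and denote the
frequency by $\xi$. The frequencies with $\xi^2-k^2\le\sigma^2$ contribute at most
$\sigma^2\|w\|^2$ to the left side of \eqref{eq:mass}. For the others, put
$\mu:=(\xi^2-k^2)^{1/2}>\sigma$. Integration by parts on the two half-lines gives
\[
\mu\,\widehat w(\xi)=\widehat{[\partial_nv]}(\xi)
+\int_\R\re^{-\mu|\tau|}\widehat F(\xi,\tau)\rd\tau .
\]
Square this identity and sum over $\xi$. The Cauchy--Schwarz inequality and the
bound
$\int\re^{-2\sigma|\tau|}(1+k|\tau|)^2\rd\tau\lesssim\sigma^{-1}+k^2\sigma^{-3}$
then give \eqref{eq:mass}.

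\emph{Proof of \eqref{eq:trans}.} Let $G$ be the right side of \eqref{eq:trans},
and let $X:=G+\|\partial_sv^+\|+\|\partial_sv^-\|$. By \eqref{eq:rel},
$\|\cC^\pm\|\lesssim X+E^{1/2}$. Then \eqref{eq:mor} gives
$E\lesssim X(X+E^{1/2})$, so that $E\lesssim X^2$ and $\|\cC^\pm\|\lesssim X$.
Since $(1+\theta)v^-=w-(v^+-\theta v^-)$, we have $X\lesssim G+\|\partial_sw\|$.
Taking $\sigma=Mk$ with $M\ge1$ in \eqref{eq:mass}, we get
$X\lesssim MG+M^{-1/2}X$. A large fixed $M$ gives $X\lesssim G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
By density we may assume that $\phi$ is smooth. Then $v:=\cS\phi$ is admissible,
with $w=2S\phi$, $[\partial_nv]=\phi$ and $\|\cC^+-\cC^-\|=\|\phi\|$. Combining
\eqref{eq:jump}, \eqref{eq:rel} and \eqref{eq:mass} with $\sigma=k^{2/3}$, we find
\[
\|D'\phi\|^2\lesssim\|\phi\|^2+k^{4/3}\|S\phi\|^2+E,\qquad
\|\cC^\pm\|\lesssim\|\phi\|+k\|S\phi\|+E^{1/2}.
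\]
The second bound and \eqref{eq:mor} give $E\lesssim\|\phi\|(\|\phi\|+k\|S\phi\|)$.
Also $k^{4/3}\|S\phi\|^2\lesssim k\|\phi\|\|S\phi\|$, because
$\|S\|\lesssim k^{-1/2}$. Thus
$\|D'\phi\|^2\lesssim\|\phi\|(\|\phi\|+k\|S\phi\|)$. Insert
$k\|S\phi\|\lesssim\|L\phi\|+\|D'\phi\|$ and absorb the term containing $D'\phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:axis}]
Let $\phi$ be smooth and $u:=\cS\phi$, and put
\[
g:=(A+t)\phi=\partial_n^-u+t\phi-\ri\eta S\phi .
\]
By Green's identity in $\Omega$, $(\partial_n^-u,S\phi)$ is real. So
\eqref{eq:ImS} gives $\Im(g,S\phi)\le-\eta\|S\phi\|^2$, and hence
$\eta\|S\phi\|\le\|g\|$. Set $\theta:=t/(1+t)$, and let $v:=(1+t)u$ in $\Omega$
and $v:=tu$ in $\Omega_+$. Then
\[
v^+-\theta v^-=0,\qquad[\partial_nv]=g+\ri\eta S\phi,\qquad
t\phi=\theta\,\partial_n^-v-\partial_n^+v .
\]
By \eqref{eq:trans}, $t\|\phi\|\lesssim(1+t)\|g\|$. This extends to all
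$\phi\in L^2(\Gamma)$ by density. Since $A+t$ is Fredholm of index zero, the first
assertion follows.

Now let $t\le1$ and $\phi:=(A+t)^{-1}f$. Then $t\|\phi\|\lesssim k$, and $\phi$ is
smooth because $L$ gains a derivative. Let $u:=\cS\phi$ and $U:=u^I-u$. The
equation for $\phi$ reads
\begin{equation}\label{eq:tphi}
t\phi=\partial_n^-U-\ri\eta U\quad\text{on }\Gamma .
\end{equation}
Pair this with $U$ and take imaginary parts. Since $(\partial_n^-U,U)$ is real,
the Jacobi--Anger expansion of $u^I$ and \eqref{eq:ImS} give
\[
\eta\|U\|^2=-t\Im(\phi,u^I)-t\Im(S\phi,\phi)
\le t\sum_{j\in\mathbb Z}\big(|b_j|-\tfrac14|b_j|^2\big).
\]
Each summand is at most $1$. Also, $|J_j(x)|\le(x/2)^{|j|}/|j|!$ for $x\ge0$, so
$|b_j|\lesssim2^{-|j|}\|\phi\|$ when $|j|\ge\re\varrho k$. Split the sum at
$|j|=\re\varrho k+\log_2(1/t)$ to get
\[
\eta\|U\|^2\lesssim t\big(k+\log(1/t)+t\|\phi\|\big)\lesssim kt\log(2/t).
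\]
In particular $\|U\|\lesssim t^{1/3}$.

Finally, take the admissible function $v:=(1+t)U$ in $\Omega$ and $v:=-tu$ in
$\Omega_+$. By \eqref{eq:jump} and \eqref{eq:tphi},
\[
v^+-\theta v^-=-tu^I,\qquad[\partial_nv]=\ri\eta U+t\,\partial_nu^I .
\]
So \eqref{eq:trans} gives $\|\partial_n^-U\|\lesssim k(\|U\|+t)$. By
\eqref{eq:tphi}, $t\|\phi\|\lesssim kt^{1/3}\sim t^{1/3}\|f\|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}

In this subsection all constants depend only on $K$, and
$x_-:=\max\{-\Re z,0\}$. Let
\[
\Sigma:=\Big\{z:\ \Re z\ge-K(1+|\Im z|)^{1/2},\quad
\operatorname{dist}\big(z,(-\infty,0]\big)\ge\frac1{2K}\Big\}.
\]
The boundary of $\Sigma$ consists of a semicircle, two segments and two parabolic
arcs. By $(\mathrm R_K)$ and a Neumann series, $\|(T-z)^{-1}\|\le2K$ outside the
interior of $\Sigma$. On $\Sigma$ we have $x_-\le K(1+|z|)^{1/2}$.

\begin{lemma}\label{lem:entire}
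There is an entire function $\psi$, depending only on $K$, such that $\psi(0)=1$,
\[
|\psi(z)|\le\re^{C(1+|z|)}\ \text{ on }\Com,\qquad
|\psi(z)|\le\exp\big(-17K(1+|z|)^{1/2}\big)\ \text{ on }\Sigma .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:poly} using Lemma \ref{lem:entire}]
Put $N:=\ell R$, so that $\|T_1\|_\tr\le NR$.

\smallskip
\emph{Step 1: the large eigenvalues.} Let $\lambda_1,\dots,\lambda_q$ be the
eigenvalues of $T$ of modulus greater than $2R$, repeated according to algebraic
multiplicity. By Weyl's inequality, $\sum_j|\lambda_j|$ is at most the sum of the
$q$ largest singular values of $T$. Thus $2Rq\le qR+NR$, that is, $q\le N$. The
polynomial $Q(z):=\prod_{j=1}^q(1-z^2/\lambda_j^2)$ therefore satisfies
\begin{equation}\label{eq:Q}
|Q(z)|\le\exp\big(N|z|^2/(4R^2)\big),
\end{equation}
and $Q(z)(T-z)^{-1}$ extends holomorphically to $|z|>2R$. We claim that
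\begin{equation}\label{eq:Qres}
\|Q(z)(T-z)^{-1}\|\le\re^{6N}\qquad\text{for }|z|=4R .
\end{equation}

For $|z|\ge2R$ write $T-z=(T_0-z)(I+X(z))$, with $X(z):=(T_0-z)^{-1}T_1$. Then
$\|(T_0-z)^{-1}\|\le1/R\le1$ and $\|X(z)\|_\tr\le N$. The function
$\mathcal D(z):=\det(I+X(z))$ is holomorphic for $|z|>R$ and equals $1$ at
infinity. Its zeros in $|z|>2R$ are exactly the $\lambda_j$. The $j$th singular
value of $I+X$ exceeds that of $X$ by at most $1$. Multiplying all of them, or all
but the smallest, we get
\begin{equation}\label{eq:det}
|\mathcal D(z)|\le\re^N,\qquad|\mathcal D(z)|\,\|(T-z)^{-1}\|\le\re^N
\qquad(|z|\ge2R),
\end{equation}
the second bound holding away from the eigenvalues.

The Blaschke product
\[
b(z):=\prod_{j=1}^q\frac{2R(z-\lambda_j)}{\overline{\lambda_j}z-4R^2}
\]
has modulus $1$ on $|z|=2R$, and $|b(\infty)|\le1$. By the maximum principle,
$N-\log|\mathcal D/b|$ is a nonnegative harmonic function on
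$\{|z|>2R\}\cup\{\infty\}$. Its value at infinity is at most $N$. By Harnack's
inequality it is at most $3N$ on $|z|=4R$, so $|b|\le\re^{2N}|\mathcal D|$ there.
On the same circle,
\[
\frac{|Q(z)|}{|b(z)|}=\prod_{j=1}^q
\frac{|\lambda_j+z|\,|\overline{\lambda_j}z-4R^2|}{2R|\lambda_j|^2}
\le9^q\le\re^{3N}.
\]
Together with \eqref{eq:det} and continuity, these bounds prove \eqref{eq:Qres}.

\smallskip
\emph{Step 2: a damping factor.} Let
\[
F(z):=\psi(z)^\ell\exp\big(\ell(z^2/R-8z)\big),\qquad
\Sigma_R:=\Sigma\cap\{|z|\le4R\}.
\]
For $|z|\le4R$ we have
\[
\Re(z^2/R-8z)=2(\Re z)^2/R-8\Re z-|z|^2/R\le16x_--|z|^2/R .
\]
Hence
\begin{equation}\label{eq:F}
|F(z)|\le\exp\big(-\ell(1+|z|)^{1/2}-N|z|^2/R^2\big)\qquad\text{on }\Sigma_R .
\end{equation}
Moreover, $|F|\le\re^{CN}$ for $|z|\le8R$. By Cauchy's estimates, some Taylor
polynomial $\widetilde F$ of $F$ at $0$, of degree $O(N)$, satisfies
$|F-\widetilde F|\le\re^{-8N}$ for $|z|\le4R$.

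\smallskip
\emph{Step 3: conclusion.} The polynomial $p:=Q\widetilde F$ has degree $O(N)$,
and $p(0)=1$. All poles of $p(z)(z-T)^{-1}$ lie in the interior of $\Sigma_R$, so
\[
p(T)=\frac1{2\pi\ri}\int_{\partial\Sigma_R}p(z)(z-T)^{-1}\rd z .
\]
On the part of the contour that lies in $\partial\Sigma$, \eqref{eq:Q} and
\eqref{eq:F} bound the integrand by
$2K(\re^{-\ell(1+|z|)^{1/2}}+\re^{-4N})$. On the part that lies in $|z|=4R$,
\eqref{eq:Qres} and \eqref{eq:F} bound it by $2\re^{-2N}$. The contour has length
$O(R)$, and $\ell(1+|z|)^{1/2}\ge\ell-1+(1+|z|)^{1/2}$. Since $R,\ell\le N$, we
conclude that
\[
\|p(T)\|\lesssim\re^{-\ell}\int_{\partial\Sigma}\re^{-(1+|z|)^{1/2}}
|\mathrm dz|+N\re^{-2N}\lesssim\re^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entire}]
Start from the entire function
\[
\psi_0(z):=\prod_{j\ge1}\int_0^1\exp\big(-j^{-3/2}z\tau\big)\rd\tau .
\]
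It satisfies $\psi_0(0)=1$ and $\psi_0(-t)\to\infty$ as $t\to\infty$. The $j$th
factor has modulus at most $\exp(j^{-3/2}x_-)\min\{1,2j^{3/2}/|z|\}$, and the
minimum is at most $\frac12$ for $j\le(|z|/4)^{2/3}$. Hence
$|\psi_0(z)|\le2\exp(3x_--c|z|^{2/3})$. In particular $\psi_0$ has exponential
type, and
\begin{equation}\label{eq:psi0}
\sup_{z\in\Sigma}\,(1+|z|)\,|\psi_0(z)|\exp\big(17K(1+|z|)^{1/2}\big)<\infty .
\end{equation}

We now use Runge's pole-shifting argument. Let $\mathcal E$ be the algebra of
entire functions of exponential type that are bounded on $\Sigma$, and let
$\overline{\mathcal E}$ be its closure under uniform convergence on $\Sigma$. For
$t\ge0$ the function $\rho_t(z):=(z+t)^{-1}$ is bounded by $2K$ on $\Sigma$.
Choose $t$ with $\psi_0(-t)>2\sup_\Sigma|\psi_0|$. The functions
$(1-(\psi_0/\psi_0(-t))^j)\rho_t$ belong to $\mathcal E$, and they converge to
$\rho_t$ uniformly on $\Sigma$ as $j\to\infty$. So
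$\rho_t\in\overline{\mathcal E}$. For any $t\geq 0$ and $0\le\delta\le1/(4K)$, the
series $\rho_{t-\delta}=\sum_{j\ge0}\delta^j\rho_t^{j+1}$ converges uniformly on
$\Sigma$. After finitely many such steps we find that
$\rho_0\in\overline{\mathcal E}$.

Take $g\in\mathcal E$ with $\sup_\Sigma|g-\rho_0|$ sufficiently small. By
\eqref{eq:psi0}, $\psi(z):=(1-zg(z))\psi_0(z)$ has the stated properties.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} (the result concerning Q2)}
\label{sec:lower}

In this section $\Omega$ is the unit ball in $\R^d$, $d=2$ or $3$. The theorem
follows from a statement about the continuous operator.

\begin{proposition}\label{prop:lower}
There are $c_2,C_2>0$ with the following property. If $\ell\le c_2k$ is a positive
integer, and $p$ is a polynomial with $p(0)=1$ and
$\deg p\le c_2k^{1/3}\ell^{2/3}$, then $\|p(A)f\|\ge\re^{-C_2\ell}\|f\|$.
\end{proposition}

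\begin{proof}[Proof of Theorem \ref{thm:lower} using Proposition
\ref{prop:lower}]
Let $\ell$ be as in the proposition and let $m\le c_2k^{1/3}\ell^{2/3}$. The
vectors $Af,\dots,A^mf$ are linearly independent. Otherwise, since $A$ is
invertible, we would have $p(A)f=0$ for some $p$ with $p(0)=1$ and $\deg p\le m$.
By Assumption \ref{ass}(a), $P_h\to I$ strongly as $h\to0$, so
$A_h^jP_hf\to A^jf$ for each $j$. By the linear independence,
\[
\operatorname{dist}\big(P_hf,\operatorname{span}\{A_h^jP_hf\}_{j=1}^m\big)
\longrightarrow
\operatorname{dist}\big(f,\operatorname{span}\{A^jf\}_{j=1}^m\big)
\ge\re^{-C_2\ell}\|f\| .
\]
For given $k$ there are finitely many pairs $(\ell,m)$. By \eqref{eq:gmres} and
\eqref{eq:iota}, there is thus an $h_0$ such that
$\|\br_m\|_2\gtrsim\re^{-C_2\ell}\|\br_0\|_2$ for all of them when $h\le h_0$.

Choose $\ell:=\lfloor\log(1/\eps)/(2C_2)\rfloor$. If $c$ and $\eps_0$ are small,
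then $1\le\ell\le c_2k$ and $\ell\sim\log(1/\eps)$. The relative residual is then
$\gtrsim\eps^{1/2}$, and so it exceeds $\eps$.
\end{proof}

The proposition rests on the following local inequality. The passage from it to a
global bound is in the spirit of the sampling theorems for functions of
exponential type \cite{DS}.

\begin{lemma}\label{lem:local}
There are $c_1>0$ and $C_1\ge1$ with the following property. Let $p$ be a
polynomial, let $\eps:=\|p(A)f\|/\|f\|$, let $\ell$ be a positive integer, and let
$Y:=c_1(k/\ell)^{1/3}$. If $y\in\R$, $r\ge1$ and $r+y^2/r\le Y$, then
\begin{equation}\label{eq:local}
|p(\ri y)|\le\eps(1+|y|)^4\re^{C_1\ell r}
+\re^{-\ell r}\max_{|z-\ri y|\le C_1r}|p(z)| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:lower} using Lemma \ref{lem:local}]
Put $\delta:=1/(4C_1)$, $Z:=\delta Y/(8C_1)$ and $M:=\delta\ell Z$. If $c_2$ is
small, then $Y\ge4$ and $m:=\deg p\le M/6$. With $\tilde z:=|\Re z|+\ri\Im z$,
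define
\[
W(z):=M\log|1+\tilde z/Z|+4\log|1+\delta\tilde z/4| .
\]
This function is Lipschitz, with constant $M/Z+\delta\le2\delta\ell$. In each of
the half-planes $\pm\Re z>0$, $|p|\re^{-W}$ is the modulus of a holomorphic
function that tends to zero at infinity. By the maximum principle,
\begin{equation}\label{eq:mu}
|p|\le\mu\re^W\ \text{ on }\Com,\qquad\text{where}\quad
\mu:=\max_{y\in\R}|p(\ri y)|\re^{-W(\ri y)}\ge|p(0)|=1 .
\end{equation}

The maximum is attained in $[-Z,Z]$. Indeed, for $|y|\ge Z$, the
Bernstein--Walsh inequality gives
$|p(\ri y)|\le(4|y|/Z)^m\max_{|y'|\le Z/2}|p(\ri y')|$, while for $|y'|\le Z/2$,
\[
W(\ri y)-W(\ri y')\ge\frac M2\log\frac{1+y^2/Z^2}{5/4}
\ge3m\log\frac{8|y|}{5Z}\ge m\log\frac{4|y|}Z .
\]

Let $y\in[-Z,Z]$ be a maximiser, and take $r:=1+2y^2/Y$. Both $r$ and $y^2/r$ are
at most $Y/2$. So \eqref{eq:local}, \eqref{eq:mu} and the Lipschitz bound give
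\[
\mu\le\eps(1+|y|)^4\re^{C_1\ell r-W(\ri y)}+\re^{-\ell r/2}\mu .
\]
Since $\log(1+x)\ge x/2$ on $[0,1]$, we have
\[
W(\ri y)\ge\frac{My^2}{4Z^2}+4\log(1+|y|)-C
=C_1\ell(r-1)+4\log(1+|y|)-C .
\]
As $\re^{-\ell r/2}\le\re^{-1/2}$, it follows that
$1\le\mu\lesssim\eps\re^{C_1\ell}$.
\end{proof}

We obtain Lemma \ref{lem:local} by interpolating on a grid of eigenvalues.

\begin{lemma}\label{lem:grid}
There is a $c_0\in(0,1)$ with the following property. Let $p$, $\eps$ and $\ell$
be as in Lemma \ref{lem:local}. Suppose that $1\le r\le c_0|y|$ and
$X:=y^2/r\le c_0(k/\ell)^{1/3}$. Then $A$ has eigenvalues $z_{ij}$, for
$1\le i\le\ell$ and $1\le j\le\lceil r\rceil$, such that
\begin{gather*}
|z_{ij}-\ri y|\lesssim r,\qquad|p(z_{ij})|\lesssim\eps\ell^{1/2}X^2,\\
|z_{ij}-z_{ij'}|\gtrsim|j-j'|,\qquad|z_{ij}-z_{i'j'}|\gtrsim r|i-i'|/\ell .
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:local} using Lemma \ref{lem:grid}]
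Take $c_1:=c_0^3$. Apply Lemma \ref{lem:grid} at $y$ if $|y|\ge r/c_0$, and at
$r/c_0$ otherwise. In both cases $X\le c_0^{-2}(r+y^2/r)$, so its hypotheses hold
and $X\lesssim r(1+|y|)^2$. We obtain $q:=\ell\lceil r\rceil$ distinct nodes in a
disc $|z-\ri y|\le C'r$, where $\ell r\le q\le2\ell r$.

For integers $1\le i\le n$ we have
\[
\prod_{1\le i'\le n,\ i'\ne i}|i-i'|=(i-1)!\,(n-i)!\ge2^{1-n}(n-1)!
\ge\Big(\frac n{2\re}\Big)^{n-1}.
\]
Use this with $n=\ell$ and with $n=\lceil r\rceil$. It shows that the product of
the distances from any node to all the others is at least $(cr)^{q-1}$. Each
Lagrange basis polynomial is therefore bounded by $C^q$ at $\ri y$. So, for large
$C_1$, the interpolant of $p$ is bounded at $\ri y$ by the first term on the right
of \eqref{eq:local}.

Let $\omega$ be the monic polynomial that vanishes at the nodes. By Hermite's
formula, the interpolation error at $\ri y$ is
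\[
\frac1{2\pi\ri}\int_{|z-\ri y|=4C'r}\frac{\omega(\ri y)}{\omega(z)}
\,\frac{p(z)}{z-\ri y}\rd z .
\]
On this circle $|\omega(\ri y)/\omega(z)|\le3^{-q}\le\re^{-\ell r}$. This gives
the second term in \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let $N:=k/X^3$. The hypotheses imply
\[
c_0^{-1}\le|y|\le c_0X,\qquad r\le c_0^2X,\qquad N\ge\ell/c_0^3 .
\]
The implicit constants below do not depend on $c_0$, which is taken small enough
at each step.

\smallskip
\emph{Step 1: the eigenvalues.} Index the spherical harmonics of degree $n$ by
$\nu:=n+(d-2)/2$. Write $J_\nu$ and $H_\nu$ for $J_\nu(k)$ and $H_\nu^{(1)}(k)$,
with primes denoting derivatives in the argument, and let
$\beta:=\ri\eta+(d-2)/2$. If $\phi$ is a spherical harmonic of index $\nu$, then
in $\Omega$
\[
\cS\phi(x)=\frac{\ri\pi}2H_\nu\,|x|^{1-d/2}J_\nu(k|x|)\,\phi(x/|x|).
\]
By \eqref{eq:jump}, $A\phi=\lambda_\nu\phi$, where
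\[
\lambda_\nu=\frac{\ri\pi}2H_\nu g_\nu,\qquad g_\nu:=kJ_\nu'-\beta J_\nu .
\]
Write $H_\nu=\ri|H_\nu|\re^{-\ri\vartheta_\nu}$. The Wronskian relation
$k(J_\nu H_\nu'-J_\nu'H_\nu)=2\ri/\pi$ gives the exact formula
\begin{equation}\label{eq:lam}
\lambda_\nu=1+\tfrac12b_\nu\big(1-\re^{-2\ri\vartheta_\nu}\big),\qquad
b_\nu:=\frac{\ri\pi}2\big(kH_\nu'-\beta H_\nu\big)\overline{H_\nu}.
\end{equation}

From now on we consider only indices $\nu<k$ for which
$\sigma_\nu:=(1-\nu^2/k^2)^{1/2}$ lies in $[1/X,2/X]$. Then $k\sigma_\nu^3\sim N$,
and Debye's approximations give
\begin{equation}\label{eq:debye}
|H_\nu|^2=\frac2{\pi k\sigma_\nu}\big(1+O(N^{-1})\big),\qquad
\frac{H_\nu'}{H_\nu}=\ri\sigma_\nu\big(1+O(N^{-1})\big).
\end{equation}
These are in \cite[\S10.19(ii)]{DLMF}. The uniformity of the relative error
$O(1/(k\sigma_\nu^3))$ follows from the uniform expansions in
\cite[\S10.20(i)]{DLMF} and the Airy asymptotics in \cite[\S9.7]{DLMF}.

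By \eqref{eq:debye}, $b_\nu=\frac{\pi\eta}2|H_\nu|^2-1+O(N^{-1})$. Let
$w(\sigma):=(\eta/(k\sigma)-1)^{-1}$, so that $w'\sim1$ on $[1/X,2/X]$. Then
\begin{equation}\label{eq:b}
\Re b_\nu\sim X,\qquad\Im b_\nu=O(N^{-1}),\qquad
b_\nu^{-1}=w(\sigma_\nu)+O\big((XN)^{-1}\big).
\end{equation}
The recurrence $H_{\nu+1}=(\nu/k)H_\nu-H_\nu'$ gives
$H_{\nu+1}/H_\nu=\nu/k-\ri\sigma_\nu+O((XN)^{-1})$, and
$|\nu/k-\ri\sigma_\nu|=1$. Hence the phases can be chosen so that
\begin{equation}\label{eq:steps}
\vartheta_{\nu+1}-\vartheta_\nu\sim X^{-1},\qquad
|b_{\nu+1}-b_\nu|\lesssim N^{-1},\qquad
|\lambda_{\nu+1}-\lambda_\nu|\lesssim1 .
\end{equation}

By the Jacobi--Anger expansion, the component of $f$ of index $\nu$ has squared
norm $4\pi|g_\nu|^2$ if $d=2$, and $4\pi^2(\nu/k)|g_\nu|^2$ if $d=3$. By
\eqref{eq:debye}, $|g_\nu|^2\sim|\lambda_\nu|^2k/X$. Since
$\|p(A)f\|\sim\eps k$, it follows that
\begin{equation}\label{eq:sum}
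\sum_\nu|\lambda_\nu\,p(\lambda_\nu)|^2\lesssim\eps^2kX .
\end{equation}

\smallskip
\emph{Step 2: choice of the nodes.} Cut $[1/X,2/X]$ into $2\ell$ equal intervals,
and let $I_1,\dots,I_\ell$ be every second one, in order. We have
$\sigma_\nu-\sigma_{\nu+1}\sim X/k$, so there are $\sim XN/\ell$ indices with
$\sigma_\nu\in I_i$. Along them $\vartheta_\nu$ increases by $\sim N/\ell$, which
is large. These indices therefore contain $\gtrsim N/\ell$ disjoint complete
\emph{runs}, by which we mean sets of the form
$\{\nu:\vartheta_\nu-n\pi\in(-\pi/2,\pi/2]\}$ with $n\in\mathbb Z$. By
\eqref{eq:sum}, on one of these runs
\begin{equation}\label{eq:run}
|\lambda_\nu\,p(\lambda_\nu)|^2\lesssim\eps^2kX\ell/N=\eps^2\ell X^4 .
\end{equation}
Fix such a run for each $i$. Subtract $n\pi$ from its phases, which does not
affect \eqref{eq:lam}. By \eqref{eq:lam} and \eqref{eq:b},
\begin{equation}\label{eq:lam2}
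\lambda_\nu=1+\Re b_\nu\Big(\sin^2\vartheta_\nu+\frac\ri2\sin2\vartheta_\nu\Big)
+O(N^{-1}).
\end{equation}

As $\vartheta_\nu$ crosses $[-\pi/4,\pi/4]$, $\Im\lambda_\nu$ passes from below
$-cX$ to above $cX$ in steps of size $O(1)$. Since $|y|\le c_0X$, one of these
indices has $\Im\lambda_\nu=y+O(1)$. Let $z_{i1},z_{i2},\dots$ be the eigenvalues
at this index and at the next $\lceil r\rceil-1$ indices.

By \eqref{eq:steps}, the chosen indices satisfy $|\vartheta_\nu|\le\pi/3$ and
$\Im\lambda_\nu=y+O(r)$. Since $r\le c_0|y|$, \eqref{eq:lam2} then gives
\[
|\vartheta_\nu|\sim|y|/X,\qquad\Re\lambda_\nu=O(1+y^2/X)=O(r),\qquad
|\lambda_\nu-1|\sim|y|,\qquad|\lambda_\nu|\ge1 .
\]
Together with \eqref{eq:run}, this proves the first two assertions.

\smallskip
\emph{Step 3: separation.} For two chosen indices in the same run,
\eqref{eq:lam} and \eqref{eq:steps} give
\[
|\lambda_\nu-\lambda_{\nu'}|\ge|b_\nu|\,|\sin(\vartheta_\nu-\vartheta_{\nu'})|
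-|b_\nu-b_{\nu'}|\gtrsim|\nu-\nu'| .
\]
This is the third assertion.

For every chosen index we have $|\cot\vartheta_\nu|\lesssim X$, and
$\Im b_\nu^{-1}=O(X^{-2}N^{-1})$ by \eqref{eq:b}. Hence
\[
\Re\frac1{\lambda_\nu-1}=\Re\frac{1-\ri\cot\vartheta_\nu}{b_\nu}
=w(\sigma_\nu)+O\Big(\frac1{XN}\Big).
\]
For $i\ne i'$, the intervals $I_i$ and $I_{i'}$ are at distance at least
$|i-i'|/(2\ell X)$. This dominates the error term, because $N\ge\ell/c_0^3$.
Therefore
\[
|z_{ij}-z_{i'j'}|=|z_{ij}-1|\,|z_{i'j'}-1|\,
\Big|\frac1{z_{ij}-1}-\frac1{z_{i'j'}-1}\Big|
\gtrsim\frac{y^2|i-i'|}{\ell X}=\frac{r|i-i'|}\ell .\qedhere
\]
\end{proof}

\end{document}
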